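# The Cost of the Constraint Order in Incremental Constraint Projection Methods for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the incremental constraint projection method for a strongly monotone Lipschitz variational inequality over an intersection of $m$ closed convex sets. For linearly regular constraints and a small constant stepsize $\alpha$, Wang and Bertsekas bounded the squared error by $O(m\alpha)$ under random sampling of the constraints and by $O(m^3\alpha)$ under cyclic sampling. We determine the worst case in this setting. It is $\Theta(m^2\alpha)$ for cyclic sampling with exact projections, and $\Theta(m^{3/2}\alpha)$ with the best constant underrelaxation. It is $\Theta(m\alpha)$ when the constraints are reshuffled in every cycle and the function samples are independent given the order. The upper bounds concern the mean squared error of the last iterate, extend to any problem with Lagrange multipliers, and have $O(1/k)$ counterparts for diminishing stepsizes. In terms of the multipliers we also obtain the sharp bound for a single shuffle, through an example in which all $m!$ fixed orders lose a factor of order $m$ to reshuffling. Finally, we show that the almost sure convergence theorems of Wang and Bertsekas hold with no regularity of the constraints.

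**Key words:** variational inequalities, cyclic projection, random projection, random reshuffling, Lagrange multipliers, lower bounds.

## 1 Introduction

A variational inequality (VI) asks for a point $x^*\in X$ such that

$$F(x^*)'(x-x^*)\ge 0,\qquad \forall\,x\in X. \tag{1}$$

Smooth convex minimization, saddle point problems and equilibrium problems can all be written this way [FaP03]. In this paper $F:\Re^n\mapsto\Re^n$ is Lipschitz continuous, strongly monotone with modulus $\sigma$, and available through samples $f(x,v)$. The set $X=X_1\cap\cdots\cap X_m$ is nonempty, each $X_i$ is closed and convex, and $m\ge2$.

Projection on $X$ may be costly even when the projections $\Pi_i$ on the sets $X_i$ are cheap. For this situation Wang and Bertsekas [WaB15] introduced the algorithm

$$z_k=x_k-\alpha_kf(x_k,v_k),\qquad r_k=z_k-\Pi_{w_k}z_k,\qquad x_{k+1}=z_k-\beta_kr_k, \tag{2}$$

where $\alpha_k>0$ and $\beta_k\in(0,2)$. We compare four ways of choosing the indexes $w_k$:

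- *Random:* each index has probability bounded away from zero at each iteration.
- *Cyclic:* each cycle of $m$ iterations visits every constraint once, in any order.
- *Shuffle-once:* one uniformly random permutation is used in all cycles.
- *Reshuffled:* each cycle uses a new uniformly random permutation.

The analysis of [WaB15] assumes *linear regularity*: for some $\eta\ge1$,

$$\mathrm d^2(x)\le\eta\max_i \mathrm d_i^2(x),\qquad\forall\,x\in\Re^n, \tag{3}$$

where $\mathrm d$ and $\mathrm d_i$ are the distances to $X$ and $X_i$. It proves almost sure convergence for the random and cyclic schemes. For small constant $\alpha$, it bounds $\liminf_k\|x_k-x^*\|^2$ by $O(m\alpha)$ and $O(m^3\alpha)$, respectively. The authors caution that this gap between upper bounds may come from the proof. They also suggest that randomizing within each cycle might perform nearly as well as independent sampling.

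We resolve both points for small stepsizes. To summarize the results, let $F$ be evaluated exactly, let $B=\|F(x^*)\|$, and let the random scheme be uniform. Let $m\ge16$ and $\eta\ge2$, and let the stepsizes be constant, with $\beta\in(0,1]$ and $\alpha$ sufficiently small. Then the worst-case value of $\limsup_k\mathbf E\|x_k-x^*\|^2$ equals, within absolute constant factors, $\alpha/\sigma$ times the following.

| Scheme | Problems satisfying (3) | Problems with multipliers, $\sum_i\lVert\lambda_i\rVert^2\le\Lambda_2^2$ |
|---|---|---|
| Random, reshuffled | $m\eta B^2/\beta$ | $m\Lambda_2^2/\beta$ |
| Shuffle-once | not determined here | $m\Lambda_2^2(1/\beta+\beta m)$ |
| Cyclic | $m\eta B^2(1/\beta+\beta m)$ | $m\Lambda_2^2(1/\beta+\beta m^2)$ |

The worst-case problem is allowed to depend on $\alpha$ and $\beta$. Thus under (3) the cyclic exponent is $2$ for $\beta=1$ and $3/2$ for $\beta=m^{-1/2}$, while reshuffling attains the exponent $1$ of random sampling. Our upper bounds also allow sampled $F$, any $\beta\in(0,2)$, and diminishing $\alpha_k$.

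Algorithm (2) descends from the methods of Nedić [Ned11] and Bertsekas [Ber11] for convex minimization, and was developed further in [WaB16]. Iusem, Jofré and Thompson [IJT19] treat monotone VIs. Chakraborty and Nedić [ChN24] prove $O(1/k)$ last-iterate bounds for strongly monotone VIs with randomly sampled functional constraints satisfying an error bound. Our $O(1/k)$ rate for the random scheme is therefore of a known type. We are not aware of an earlier improvement of the cyclic bound, or of lower bounds that separate the four schemes for (2). Convergence without regularity is classical for exact $F$ and a periodic order (Yamada [Yam01]), and our Prop. 1 is a stochastic counterpart.

Two other lines of work are close to ours. The first concerns shuffled gradient methods. Safran and Shamir [SaS20] give lower bounds for several orders. Liu [Liu26] shows that for smooth convex finite sums, reshuffling is never worse than independent sampling in the objective value of an averaged iterate. From this literature we borrow the use of partial sums of the component gradients at the solution [MKR20], and the comparison of two runs that differ by a transposition [NJN19], [SKM21]. Square-integrable multipliers play a role similar to ours in Bianchi's stochastic proximal method [Bia16].

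The second line concerns pure feasibility problems. Evron et al. analyze projections without replacement [ELS25], and use slowly rotating subspaces to slow down cyclic projections [EMW22]. That device underlies our Prop. 4. Sun and Ye [SuY21] give a linear system on which every fixed order has a slow linear rate. In these problems there is no persistent force $F(x^*)$ acting against the constraints, which is the source of the error studied here.

Section 2 states the assumptions and two lemmas. Section 3 proves convergence and the upper bounds, and Section 4 proves the lower bounds.

Throughout, a prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\gamma_k=\beta_k(2-\beta_k)\in(0,1]$. The point $x_0$ and the stepsizes are deterministic, and $\mathcal F_k$ is the history up to the computation of $x_k$.

## 2 Assumptions and Preliminaries

The proofs in [WaB15] compare the progress of the projections with $\mathrm d(x_k)$. We instead split $-F(x^*)$ into normal vectors of the sets $X_i$, and charge each projection with its own normal vector. The order of the constraints then enters through a single correlation term. Assumptions 1–3 below are those of [WaB15], except that cyclic sampling no longer requires $\limsup_k\beta_k<2$.

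**Assumption 1** *The mapping $F$ is $L$-Lipschitz and satisfies $(F(x)-F(y))'(x-y)\ge\sigma\|x-y\|^2$ for all $x,y$, with $\sigma>0$. For all $k$ and all $\mathcal F_k$-measurable $x,y$,*

$$\mathbf E\big[\|f(x,v_k)-f(y,v_k)\|^2\mid\mathcal F_k\big]\le L^2\|x-y\|^2,\qquad \mathbf E\big[\|f(x^*,v_k)\|^2\mid\mathcal F_k\big]\le B^2. \tag{4}$$

Here $x^*$ is the unique solution of (1). Note that $\sigma\le L$.

**Assumption 2 (Random)** *For some $\rho\in(0,1]$ and all $i,k,x$, we have $\mathbf P(w_k=i\mid\mathcal F_k)\ge\rho/m$ and $\mathbf E[f(x,v_k)\mid\mathcal F_k]=F(x)$.*

**Assumption 3 (Cyclic)** *In each cycle $k=tm,\dots,tm+m-1$, the stepsizes are constant, the $w_k$ form a permutation of $1,\dots,m$, and $\sum_k\mathbf E[f(x,v_k)\mid\mathcal F_{tm}]=mF(x)$ for all $x$.*

**Assumption 4 (Shuffled)** *Assumption 3 holds with the shuffle-once or the reshuffled order. Given the order, the $v_k$ are independent and $v_k$ has distribution $P_{w_k}$. Each of $P_1,\dots,P_m$ satisfies the bounds (4), and the mappings $F_i(x)=\int f(x,v)\,dP_i(v)$ have average $F$.*

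Assumption 4 covers exact evaluation, i.i.d. samples, and finite sums whose components are shuffled along with the constraints. Each of Assumptions 2–4 implies $\|F(x^*)\|\le B$. For the rates we need one more condition.

**Assumption 5 (Multipliers)** *There are vectors $\lambda_1,\dots,\lambda_m$ with $F(x^*)+\sum_i\lambda_i=0$ and $\lambda_i'(y-x^*)\le0$ for all $y\in X_i$. We write $\Lambda_1=\sum_i\|\lambda_i\|$ and $\Lambda_2=(\sum_i\|\lambda_i\|^2)^{1/2}$.*

The next lemma collects two standard facts; see [BBL99] for part (a).

**Lemma 1** *(a) Linear regularity (3) implies Assumption 5 with $\Lambda_2\le\Lambda_1\le\sqrt\eta\,\|F(x^*)\|$.*

*(b) Without any regularity, for each $\epsilon>0$ there are vectors $\lambda_i$ and scalars $\epsilon_i\ge0$ such that $\|F(x^*)+\sum_i\lambda_i\|\le\epsilon$, $\sum_i\epsilon_i\le\epsilon$, and $\lambda_i'(y-x^*)\le\epsilon_i$ for all $y\in X_i$.*

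*Proof.* Translate so that $x^*=0$, and let $g=-F(0)$.

(a) By (1) and (3), $g'x\le\|g\|\,\mathrm d(x)\le\sqrt\eta\|g\|\max_i\mathrm d_i(x)$ for all $x$. So $g$ is a subgradient of the last function at $0$. Hence it equals $\sqrt\eta\|g\|$ times a convex combination of subgradients of the $\mathrm d_i$ at $0$. These have norm at most $1$ and are normal to the respective sets.

(b) Let $y_c$ minimize $\|y-g\|^2+c\sum_i\mathrm d_i^2(y)$. Comparison with $y=0$ shows that $y_c$ is bounded, and that its limit points as $c\to\infty$ lie in $X$ within distance $\|g\|$ of $g$. By (1), the projection of $g$ on $X$ is $0$, so $y_c\to0$.

Put $\lambda_i=c(y_c-\Pi_iy_c)$ and $\epsilon_i=\lambda_i'\Pi_iy_c$. Then $\lambda_i'y\le\epsilon_i$ on $X_i$, and $0\le\epsilon_i\le\lambda_i'y_c$. Optimality of $y_c$ gives $\sum_i\lambda_i=g-y_c$, so $\sum_i\epsilon_i\le(g-y_c)'y_c\to0$. Take $c$ large. ■

We group the iterations into *blocks* of length $\ell$, with $\ell=1$ under Assumption 2 and $\ell=m$ under Assumption 3. In the latter case we set $\rho=1$. When analyzing one block we use these conventions:

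- We translate so that $x^*=0$, number the iterations $0,\dots,\ell-1$, and write $\alpha,\beta,\gamma$ for the stepsize quantities.
- The symbol $\mathbf E$ denotes expectation given the history at the start of the block, and $\|Y\|_E=(\mathbf E\|Y\|^2)^{1/2}$.
- We write $f_k=f(x_k,v_k)$, $D=\|x_0\|$ and $G=2(LD+B)$.

Since $0\in X_{w_k}$, we have $r_k'z_k\ge\|r_k\|^2$, and therefore

$$\|x_{k+1}\|^2\le\|z_k\|^2-\gamma\|r_k\|^2=\|x_k\|^2-2\alpha f_k'x_k+\alpha^2\|f_k\|^2-\gamma\|r_k\|^2. \tag{5}$$

**Lemma 2** *Under Assumption 1, if $\alpha\ell L\le1/2$, then throughout the block $\|f_k\|_E\le G$ and $\|x_k\|_E\le D+\alpha\ell G$.*

*Proof.* By (4) and (5), $\|f_k\|_E\le L\|x_k\|_E+B$ and $\|x_{k+1}\|_E\le\|x_k\|_E+\alpha\|f_k\|_E$. So $L\|x_k\|_E+B$ grows by a factor of at most $1+\alpha L$ per iteration, and $(1+\alpha L)^\ell<2$. ■

Given exact or approximate multipliers, define

$$u_k=\theta_k\lambda_{w_k},\qquad\tilde\epsilon_k=\theta_k\epsilon_{w_k}.$$

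Here $\theta_k=m$ under Assumption 3. Under Assumption 2, $\theta_k$ is the reciprocal of the conditional probability of the selected index. Summing over a block, in both cases,

$$\sum_k\mathbf Eu_k=\ell\sum_i\lambda_i,\qquad\sum_k\mathbf E\tilde\epsilon_k=\ell\sum_i\epsilon_i,\qquad\sum_k\mathbf E\|u_k\|^2\le\ell U,\quad U=\frac m\rho\sum_i\|\lambda_i\|^2. \tag{6}$$

Moreover, $x_k=\Pi_{w_k}z_k+r_k+\alpha f_k$, so

$$u_k'x_k\le\tilde\epsilon_k+u_k'(r_k+\alpha f_k). \tag{7}$$

For exact multipliers, $\tilde\epsilon_k=0$.

## 3 Convergence of Random and Cyclic Projection Algorithms

### 3.1 Almost Sure Convergence

We first remove linear regularity from Props. 1 and 5 of [WaB15].

**Proposition 1 (Convergence without Regularity)** *Let Assumption 1 and either Assumption 2 or Assumption 3 hold. If $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2/\gamma_k<\infty$, then $x_k\to x^*$ almost surely.*

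*Proof.* Since $\alpha_k\to0$, we may ignore finitely many blocks and assume $\alpha\ell L\le1/2$. Fix $\delta\in(0,1)$ and apply Lemma 1(b) with $\epsilon=\sigma\delta^2/4$. Within a block let $L_k=\|f_k-f(x_0,v_k)\|/\|x_k-x_0\|$, with $L_k=0$ if $x_k=x_0$. Then $\|L_k\|_E\le L$. Put

$$N=\sum_k\big(L_kD+\|f_k\|+\|u_k\|\big),\qquad T=\sum_k\|r_k\|,\qquad\zeta=\sum_k\big(f(x_0,v_k)+u_k\big).$$

We have $\|x_k-x_0\|\le\alpha N+2T$, and

$$-f_k'x_k=-\big(f(x_0,v_k)+u_k\big)'x_0-\big(f_k-f(x_0,v_k)\big)'x_0-(f_k+u_k)'(x_k-x_0)+u_k'x_k.$$

Summing and using (7) gives $-\sum_kf_k'x_k\le\sum_k\tilde\epsilon_k-\zeta'x_0+2\alpha N^2+3NT$. We insert this in (5), use $\sum_k\|r_k\|^2\ge T^2/\ell$, and maximize over $T$:

$$\|x_\ell\|^2\le D^2+2\alpha\Big(\sum_k\tilde\epsilon_k-\zeta'x_0\Big)+\frac{14\ell\alpha^2N^2}{\gamma}.$$

Now attach the block index $t$ to these quantities, and let $Y_t=\log(1+D_t^2)$. Concavity of the logarithm gives $Y_{t+1}\le Y_t+\alpha_tW_t+Z_t$, where

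$$W_t=\frac{2(\sum_k\tilde\epsilon_k-\zeta'x_0)}{1+D_t^2},\qquad Z_t=\frac{14\ell\alpha_t^2N_t^2}{\gamma_t(1+D_t^2)}.$$

The $u_k$ and $\tilde\epsilon_k$ are bounded. So by Lemma 2, the conditional means of $W_t^2$ and of $Z_t\gamma_t/\alpha_t^2$ are bounded by a constant independent of $t$. Let $\bar W_t$ be the conditional mean of $W_t$; it is bounded by some constant $C$. Almost surely $\sum_tZ_t<\infty$, and the $L^2$-bounded martingale $\sum_t\alpha_t(W_t-\bar W_t)$ converges. Hence

$$Y_{t+1}\le Y_t+\alpha_t\bar W_t+\nu_t,\qquad\text{with }\sum_t\nu_t\text{ convergent.}$$

By (6) and strong monotonicity, $\bar W_t\le2\ell(\epsilon+\epsilon D_t-\sigma D_t^2)/(1+D_t^2)$. This is at most $-\ell\sigma\delta^2/2$ when $D_t\ge\delta$. Since $Y_t\ge0$ and $\sum_t\alpha_t=\infty$, we must have $D_t<\delta$ infinitely often. If $s\le t$ is the last such index, then

$$Y_t\le\log(1+\delta^2)+C\alpha_s+\Big|\sum_{j=s}^{t-1}\nu_j\Big|.$$

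As $t\to\infty$ we have $s\to\infty$, so $\limsup_tD_t\le\delta$. Letting $\delta\to0$ along a sequence gives $D_t\to0$ almost surely. Finally, every iterate of block $t$ has norm at most $D_t+\alpha_tN_t$, and $\alpha_tN_t\to0$ because $Z_t\to0$. ■

### 3.2 Convergence Rate and Constant Stepsize Error Bound

In this subsection Assumption 5 holds. Define

$$Q=B+\Lambda_2\sqrt{m/\rho}=B+\sqrt U,\qquad\bar\alpha=\frac{\sigma\gamma}{200\,\ell^2L^2}.$$

Within a block, let

$$\xi_k=f(x^*,v_k)+u_k,\qquad P=\Big(\ell\sum_k\|x_{k+1}-x_k\|_E^2\Big)^{1/2}.$$

By (6), $\sum_k\mathbf E\xi_k=0$. Also $\|x_k-x_0\|_E\le\sum_j\|x_{j+1}-x_j\|_E\le P$. We call $H\ge0$ an *order constant* of the block if

$$-\sum_k\mathbf E\big[\xi_k'(x_k-x_0)\big]\le HP. \tag{8}$$

The next lemma shows that the order affects our bound only through $H$.

**Lemma 3** *Let Assumptions 1 and 5 and either Assumption 2 or 3 hold. If $\alpha\le\bar\alpha$ and $H$ is an order constant, then*

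$$\mathbf E\|x_\ell\|^2\le(1-\sigma\ell\alpha)D^2+\frac{2\ell\alpha^2}{\gamma}(6Q+\beta H)^2. \tag{9}$$

*Proof.* We have $\alpha\ell^2L\le1/2$, so Lemma 2 applies. With $R^2=\sum_k\mathbf E\|r_k\|^2$, Minkowski's inequality gives

$$P\le\alpha\ell G+\beta\sqrt\ell\,R. \tag{10}$$

Write $f_k=g_k(x_k)+\xi_k-u_k$, where $g_k(x)=f(x,v_k)-f(0,v_k)$. For the first term we use

$$g_k(x_k)'x_k=g_k(x_0)'x_0+\big(g_k(x_k)-g_k(x_0)\big)'x_0+g_k(x_k)'(x_k-x_0).$$

Strong monotonicity, (4) and Lemma 2 then yield

$$\sum_k\mathbf E[g_k(x_k)'x_k]\ge\ell\sigma D^2-\ell L(2D+\alpha\ell G)P\ge\ell\sigma D^2-(3\ell LD+B)P.$$

For the other two terms, (6)–(8) give

$$-\sum_k\mathbf E[\xi_k'x_k]\le HP,\qquad\sum_k\mathbf E[u_k'x_k]\le\sqrt{\ell U}\,\big(R+\alpha\sqrt\ell\,G\big).$$

Let $A=H+3\ell LD+B$. Summing (5) and using these estimates with (10),

$$\mathbf E\|x_\ell\|^2\le(1-2\sigma\ell\alpha)D^2+\Big[2\alpha\sqrt\ell(\sqrt U+\beta A)R-\gamma R^2\Big]+\ell\alpha^2\big(G^2+2\sqrt UG+2AG\big).$$

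The bracket is at most $\ell\alpha^2(\sqrt U+\beta A)^2/\gamma$. Since $\gamma\le\min\{1,2\beta\}$, the last two terms together are at most

$$\frac{\ell\alpha^2}{\gamma}\big(\sqrt U+\beta A+2G\big)^2\le\frac{\ell\alpha^2}{\gamma}\big(6Q+\beta H+10\ell LD\big)^2\le\frac{2\ell\alpha^2}{\gamma}(6Q+\beta H)^2+\frac{200\ell^3L^2\alpha^2}{\gamma}D^2.$$

The last term is at most $\sigma\ell\alpha D^2$, which proves (9). ■

We now estimate $H$ for each scheme.

**Lemma 4** *Under Assumptions 1 and 5, the following are order constants.*

*(a) $H=0$ under Assumption 2.*

*(b) $H=m(B+\Lambda_1)$ under Assumption 3.*

*(c) For shuffle-once under Assumption 4, conditionally on the permutation $\pi$, a number $H(\pi)$ whose mean square over $\pi$ is at most $mQ^2$.*

*(d) $H=4Q$ for reshuffling under Assumption 4, provided $\alpha mL\le1/2$.*

*Proof.* (a) For $\ell=1$ the left side of (8) is zero.

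(b) Let $S_j=\sum_{k>j}\xi_k$. Summation by parts and the Cauchy–Schwarz inequality give

$$-\sum_k\mathbf E[\xi_k'(x_k-x_0)]=-\sum_j\mathbf E[S_j'(x_{j+1}-x_j)]\le\Big(\frac1m\sum_j\|S_j\|_E^2\Big)^{1/2}P. \tag{11}$$

Each constraint occurs once in the cycle, so $\|S_j\|_E\le mB+m\Lambda_1$.

(c) Let $\bar\xi_i=F_i(x^*)+m\lambda_i$. Then $\sum_i\bar\xi_i=0$ and $\frac1m\sum_i\|\bar\xi_i\|^2\le Q^2$. Given the order and the earlier samples, $\xi_k$ has mean $\bar\xi_{w_k}$ and $x_k$ is determined. So we may replace $\xi_k$ by $\bar\xi_{w_k}$ in (8) and (11), and take

$$H(\pi)^2=\frac1m\sum_j\Big\|\sum_{k>j}\bar\xi_{w_k}\Big\|^2.$$

For a uniform permutation, two distinct terms $\bar\xi_{w_k}$ have a nonpositive expected inner product, because the $\bar\xi_i$ sum to zero. Hence each partial sum has mean square at most $mQ^2$.

(d) Again replace $\xi_k$ by $\bar\xi_{w_k}$. The pairs $(v_k,w_k)$ of the cycle are exchangeable. Let $x^{jk}$ be the trajectory from $x_0$ obtained by interchanging the pairs in positions $j$ and $k$. Exchangeability gives

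$$\mathbf E[\bar\xi_{w_j}'(x_k-x_0)]=\mathbf E[\bar\xi_{w_k}'(x_k^{jk}-x_0)].$$

The average of the left side over $j$ is zero, and $x_k^{jk}=x_k$ for $j\ge k$. Therefore

$$\mathbf E[\bar\xi_{w_k}'(x_k-x_0)]=\frac1m\sum_{j<k}\mathbf E\big[\bar\xi_{w_k}'(x_k-x_k^{jk})\big]. \tag{12}$$

Fix $j<k$. The two trajectories have the same law and coincide up to time $j$, so

$$\|x_{j+1}-x_{j+1}^{jk}\|_E\le2\|x_{j+1}-x_j\|_E.$$

At each time $i$ with $j<i<k$, both use the pair $(v_i,w_i)$. Given the order and all the other samples, $x_i$ and $x_i^{jk}$ are fixed and $v_i$ has distribution $P_{w_i}$. The map $I-\beta(I-\Pi_{w_i})$ is nonexpansive, being a convex combination of the identity and a reflection. Thus by (4), the $\|\cdot\|_E$-distance between the trajectories grows by a factor of at most $1+\alpha L$ at time $i$. It follows that

$$\|x_k-x_k^{jk}\|_E\le4\|x_{j+1}-x_j\|_E.$$

Since $\|\bar\xi_{w_k}\|_E\le Q$, the right side of (12) has absolute value at most $4QP/m$. Summing over $k$ proves (8). ■

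We return to the original numbering of the iterations and state our main upper bound.

**Proposition 2 (Last-Iterate Error Bounds)** *Let Assumptions 1 and 5 hold, let $\beta_k=\beta\in(0,2)$, and define*

$$M=\begin{cases}6Q&\text{random (Assumption 2)},\\ 14Q&\text{reshuffled (Assumption 4)},\\ (6+\beta\sqrt m)Q&\text{shuffle-once (Assumption 4)},\\ 6Q+\beta m(B+\Lambda_1)&\text{cyclic (Assumption 3)}.\end{cases}$$

*(a) If $\alpha_k=\alpha\le\bar\alpha$, then for all $k$,*

$$\mathbf E\|x_k-x^*\|^2\le8(1-\sigma\ell\alpha)^{\lfloor k/\ell\rfloor}\|x_0-x^*\|^2+\frac{17\alpha M^2}{\sigma\gamma}.$$

*(b) Let $k_0=400\ell^2L^2/(\sigma^2\gamma)$ and $\alpha_k=2/\big(\sigma(\ell\lfloor k/\ell\rfloor+k_0)\big)$. Then, with an absolute constant $C$, for all $k$,*

$$\mathbf E\|x_k-x^*\|^2\le C\left[\Big(\frac{k_0}{k+k_0}\Big)^2\|x_0-x^*\|^2+\frac{M^2}{\sigma^2\gamma(k+k_0)}\right].$$

*Proof.* In both parts $\alpha_k\le\bar\alpha$. Let $y_t=\mathbf E\|x_{t\ell}-x^*\|^2$, and let $\alpha$ be the stepsize of block $t$. Lemmas 3 and 4 give

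$$y_{t+1}\le(1-\sigma\ell\alpha)y_t+2\ell\alpha^2M^2/\gamma. \tag{13}$$

For shuffle-once, we apply Lemma 3 conditionally on $\pi$, average over $\pi$, and use Minkowski's inequality. For $k$ in block $t$, Lemma 2 and the bound $\alpha\ell^2\le1/(200\sigma)$ give

$$\mathbf E\|x_k-x^*\|^2\le8y_t+8\alpha^2\ell^2B^2\le8y_t+\alpha B^2/(25\sigma). \tag{14}$$

(a) Iterating (13) gives $y_t\le(1-\sigma\ell\alpha)^ty_0+2\alpha M^2/(\sigma\gamma)$. Now use (14) and $B\le M$.

(b) Let $t_0=k_0/\ell\ge400$ and $T=t+t_0$, so that $\sigma\ell\alpha=2/T$. Multiplying (13) by $T(T-1)$,

$$T(T-1)y_{t+1}\le(T-1)(T-2)y_t+\frac{8M^2}{\sigma^2\gamma\ell}.$$

This telescopes to $y_t\le2(t_0/T)^2y_0+16M^2/(\sigma^2\gamma\ell T)$. The claim follows from (14) and $k+k_0\le2\ell T$. ■

Under linear regularity, Lemma 1(a) gives, with absolute constants,

$$M^2=O(m\eta B^2/\rho)\ \ \text{(random, reshuffled)},\qquad M^2=O\big(m\eta B^2(1+\beta^2m)\big)\ \ \text{(cyclic)}.$$

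So under the assumptions of [WaB15], the factor $m^3$ in their Prop. 7 becomes $m^2$ for $\beta=1$, and $M^2/\gamma=O(m^{3/2}\eta B^2)$ for $\beta=m^{-1/2}$. For exact $F$ we have $B\le\Lambda_1\le\sqrt m\Lambda_2$, and $\beta\le\gamma$ when $\beta\le1$. This yields all the upper bounds in the table of Section 1.

## 4 Lower Bounds for Random and Cyclic Projection Algorithms

In all the examples $F(x)=\sigma x-g$ is evaluated exactly, so $L=\sigma$ and $B=\|g\|$. The sets are convex cones and $x^*=0$. Multiplying $g$ and $x_0$ by a positive scalar multiplies the iterates and the multipliers by that scalar.

We write $a=\alpha\sigma$. For constant stepsizes with $a\in(0,1]$, each iteration is a contraction with modulus $1-a$. Hence a fixed order has a unique periodic orbit, which attracts every trajectory. We also use

$$\omega=\exp(2\pi\sqrt{-1}/m),\qquad\Delta=|\omega-1|^2\in[16/m^2,\,4\pi^2/m^2].$$

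### 4.1 Linearly Regular Constraints

Identify $\Re^4$ with the triples $(s,h,y)\in\Re\times\Re\times\mathbb C$. Given $\eta\ge2$, let $\theta=(\eta-1)^{-1/2}\le1$. Take $\kappa>0$, complex numbers $c_i$ of modulus $1$, and convex weights $\mu_i$ with $\sum_i\mu_ic_i=0$. Define

$$X_i=\{(s,h,\theta hc_i)\mid0\le h\le\kappa s\},\qquad g=(0,B,0). \tag{15}$$

Then $X=\{(s,0,0)\mid s\ge0\}$ and $x^*=0$. The linear map $(h,y)\mapsto y-\theta hc_i$ has norm $\sqrt{1+\theta^2}$ and vanishes on $X_i$. So, with $s_-=\max\{-s,0\}$,

$$\max_i\mathrm d_i^2(x)\ge s_-^2+\sum_i\mu_i\frac{|y-\theta hc_i|^2}{1+\theta^2}=s_-^2+\frac{|y|^2+\theta^2h^2}{1+\theta^2}\ge\frac{\mathrm d^2(x)}\eta.$$

Thus (3) holds for every $\kappa$. The vectors $\lambda_i=\mu_iB(0,1,-c_i/\theta)$ are multipliers, and $\|\lambda_i\|=\mu_i\sqrt\eta B$.

The first result shows that no scheme avoids the term with $1/\beta$.

**Proposition 3 (Lower Bound for All Four Schemes)** *Let $m\ge16$, $\eta\ge2$, $\beta\in(0,1]$ and $0<\alpha\sigma\le4\beta/(m\eta)$. There is a problem (15) with $\Lambda_2^2=\eta B^2/2$ on which uniform random sampling and every cyclic rule satisfy, from any starting point,*

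$$\limsup_{k\to\infty}\mathbf E\|x_k-x^*\|^2\ge\frac{\alpha\,m(\eta-1)B^2}{576\,\sigma\beta}.$$

*Proof.* Take $c_1=-1$, $c_i=1$ for $i\ge2$, and $\mu_1=\mu_2=1/2$. Let

$$\bar h=\frac{m\alpha B}{4\beta\theta^2},\qquad\kappa^2=\frac{\sigma\bar h}B\le1,\qquad\bar x=(\bar h/\kappa,\ \bar h,\ \theta\bar h).$$

Then $\bar x\in X_i$ for $i\ge2$, and $\mathrm d_1(\bar x)\le2\theta\bar h$. The projection inequality gives $r_k'(z_k-\bar x)\ge\|r_k\|^2-\|r_k\|\,\mathrm d_{w_k}(\bar x)$. Expanding the square, maximizing over $\|r_k\|$ and using $\gamma\ge\beta$,

$$\|x_{k+1}-\bar x\|^2\le\|z_k-\bar x\|^2+\beta\,\mathrm d_{w_k}^2(\bar x). \tag{16}$$

Let $\psi(x)=h-\kappa s$. Since $a\le1$, we have $\alpha\|F(x)\|^2/2\le\sigma\|x\|^2+\alpha B^2$. Hence

$$\frac{\|z_k-\bar x\|^2-\|x_k-\bar x\|^2}{2\alpha}\le-B\bar h+B\psi(x_k)+\alpha B^2+(B\kappa+\sigma\|\bar x\|)\|x_k\|. \tag{17}$$

Here $B\kappa+\sigma\|\bar x\|\le(1+\sqrt3)\sqrt{\sigma B\bar h}\le3\sqrt{\sigma B\bar h}$.

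Because $\psi\le0$ on every $X_i$, we have $\psi(x_{k+1})\le(1-\beta)\big((1-a)\psi(x_k)+\alpha B\big)$. So $B\psi(x_k)+\alpha B^2\le\alpha B^2/\beta+o(1)$, uniformly over the order.

Now combine (16) and (17), take expectations, and average over $k$. Constraint $1$ is used with long-run frequency $1/m$, so

$$0\le-B\bar h+\frac{\alpha B^2}\beta+\frac{2\beta\theta^2\bar h^2}{m\alpha}+3\sqrt{\sigma B\bar h}\,\limsup_k\mathbf E\|x_k\|.$$

The second term is at most $B\bar h/4$ since $m\ge16$, and the third equals $B\bar h/2$. Therefore $\limsup_k\mathbf E\|x_k\|^2\ge B\bar h/(144\sigma)$, as claimed. ■

For the cyclic bound, we let the sets turn slowly around a common axis.

**Proposition 4 (Lower Bounds for a Cyclic Order)** *Let $\eta\ge2$. In (15) take $c_i=\omega^{i-1}$ and $\mu_i=1/m$, so that $m\Lambda_2^2=\eta B^2$, and repeat the order $1,\dots,m$.*

*(a) Let $\beta\in(0,1]$ and $0<\alpha\sigma\le\min\{\beta,16/(\beta m^2\eta)\}$. For a suitable $\kappa$ and every starting point,*

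$$\liminf_{k\to\infty}\|x_k-x^*\|^2\ge\frac{\alpha\beta\,m^2(\eta-1)B^2}{256\pi^2\sigma}.$$

*(b) Let $\beta=1$ and $K\ge\eta m^2/8$. There are $\kappa$ and $x_0$, with $\|x_0\|\le B/\sigma$, such that for all stepsizes $\alpha_k\in[0,1/\sigma]$, every convex combination $x$ of $x_0,\dots,x_K$ satisfies*

$$\|x-x^*\|^2\ge\frac{m^2(\eta-1)B^2}{32\pi^2\sigma^2K}.$$

*Proof.* The cone used at time $k$ is generated by $(1,0,0)$ and $p_k=(1,\kappa,\kappa\theta\omega^k)$.

(a) Take $\kappa^2=a\beta/(\theta^2\Delta)\le1$, and let $b=1-(1-\beta)(1-a)$. Then $\beta\le b\le\min\{1,2\beta\}$. We look for a periodic orbit $x_k=(s,h,y\omega^k)$ with $\Pi_{w_k}z_k=\tau p_k$. The relation $x_{k+1}=(1-\beta)z_k+\beta\tau p_k$ holds for

$$s=\frac{\beta\tau}b,\qquad h=\frac{\beta\tau\kappa+(1-\beta)\alpha B}b,\qquad y=\frac{\beta\tau\kappa\theta}{\omega-1+b}.$$

For these values,

$$z_k-\tau p_k=\Big(-\frac{a\tau}b,\ \ \frac{\alpha B-a\tau\kappa}b,\ \ -\tau\kappa\theta\,\omega^k\,\frac{\omega-1+a}{\omega-1+b}\Big). \tag{18}$$

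This vector is orthogonal to $p_k$ when

$$\tau=\frac{\kappa\alpha B}{a(1+\kappa^2)+\kappa^2\theta^2\Gamma},\qquad\Gamma=b\,\mathrm{Re}\,\frac{\omega-1+a}{\omega-1+b}=b\,\frac{\Delta\big(1-\frac{a+b}2\big)+ab}{b^2+(1-b)\Delta}.$$

We have $0<\Gamma\le\Delta/\beta+a$. So the denominator of $\tau$ lies in $(0,4a]$, and $\tau\ge\kappa B/(4\sigma)$.

The vector (18) is orthogonal to $p_k$ and has a negative inner product with $(1,0,0)$. Thus $\tau p_k$ is indeed the projection of $z_k$, and we have found the periodic orbit. Along it,

$$\|x_k\|^2\ge s^2\ge\frac{\tau^2}4\ge\frac{\kappa^2B^2}{64\sigma^2}=\frac{\alpha\beta(\eta-1)B^2}{64\sigma\Delta}.$$

(b) In the plane spanned by $X_i$, use the orthonormal coordinates $s$ and $q=\sqrt{1+\theta^2}\,h$. Then $X_i$ is the sector $0\le q\le s\tan\varphi$, where $\tan\varphi=\kappa\sqrt{1+\theta^2}$. Choose $\kappa$ so that $\sin^2\varphi=\eta/(K\Delta)\le1/2$.

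Let $t=s\cos\varphi+q\sin\varphi$ be the coordinate along the upper edge of the sector. In the sector, $q\le t\sin\varphi$ and $s\ge t\cos\varphi$. Start on the upper edge of $X_m$, at

$$t_0=t^*=\frac{B\sin\varphi}{\sigma\sqrt{1+\theta^2}}.$$

The $q$-axes of consecutive planes make an angle whose cosine is $1-\nu$, where $\nu=\Delta/(2\eta)\le1$. So, with $a_k=\alpha_k\sigma$, the projection of $z_k$ on the next plane has the coordinates

$$(1-a_k)s_k,\qquad(1-a_k)(1-\nu)q_k+\frac{\alpha_kB}{\sqrt{1+\theta^2}}.$$

Both are nonnegative, so the further projection on the sector does not change $t$. Since $\nu\sin^2\varphi=1/(2K)$, we obtain

$$t_{k+1}=(1-a_k)(t_k-\nu q_k\sin\varphi)+a_kt^*\ge(1-a_k)\Big(1-\frac1{2K}\Big)t_k+a_kt^*.$$

By induction, $t_k\ge(1-\frac1{2K})^kt^*\ge t^*/2$ for $k\le K$. Hence $s_k\ge t^*/\sqrt8$, and the same holds for any convex combination. Finally, $(t^*)^2=(\eta-1)B^2/(\sigma^2K\Delta)$. ■

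By part (b), the factor $m^2\eta$ in Prop. 2(b) for $\beta=1$ cannot be reduced by tuning $\alpha_k\le1/\sigma$ or by averaging the iterates. On the problem of part (a), for small $\alpha$, Prop. 2(a) bounds the error of uniform random sampling and of reshuffling by $O(\alpha\eta B^2/(\sigma\beta))$. So for $\beta=1$ the loss on a single problem can be of order $m^2$.

### 4.2 A Problem on Which Every Fixed Order Is Slow

The preceding example relies on one bad order. The next one is invariant under relabeling of the constraints.

**Proposition 5 (Lower Bound for All Fixed Orders)** *Let $\beta\in(0,1]$, and let $\alpha>0$ be sufficiently small in terms of $m$, $\beta$ and $\sigma$. There is a problem satisfying Assumption 5, with $\Lambda_2>0$ and with subspaces $X_i$, on which each of the $m!$ fixed orders satisfies, from any starting point,*

$$\liminf_{k\to\infty}\|x_k-x^*\|^2\ge\frac{\alpha\beta\,m^2\Lambda_2^2}{20\pi^2\sigma}.$$

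*Proof.* The variable is $x=(y,V)$, where $y\in\Re^m$ and $V$ is a symmetric $m\times m$ matrix with the Frobenius norm. Let $e_i$ be the coordinate vectors, $J=I-\mathbf 1\mathbf 1'/m$, and $\mathrm{sym}(A)=(A+A')/2$. Put

$$\chi=\mathrm{Re}\,\frac{\beta(\omega-1)}{\omega-1+\beta}=\frac{\beta\Delta(1-\beta/2)}{\beta^2+(1-\beta)\Delta}\in(0,\Delta/\beta],\qquad\tau^2=\frac{ma}\chi,$$

and define

$$X_i=\{(y,V)\mid y=\tau Ve_i\},\qquad g=(0,\sigma J).$$

The orthogonal complement of $X_i$ consists of the vectors $(n,-\tau\,\mathrm{sym}(ne_i'))$ with $n\in\Re^m$. It contains

$$\lambda_i=\frac\sigma\tau\big(-Je_i,\ \tau\,\mathrm{sym}(Je_ie_i')\big),$$

and these vectors sum to $g$. Hence $x^*=0$ and Assumption 5 holds. For small $a$,

$$\Lambda_2^2\le\frac{\sigma^2}{\tau^2}(1+\tau^2)(m-1)\le\frac{m\sigma^2}{\tau^2}=\frac{\sigma\chi}\alpha. \tag{19}$$

Permuting the coordinates permutes the sets and leaves $g$ unchanged. So it suffices to consider the natural order, with indexes taken modulo $m$. Let $(y_k,V_k)$ be its periodic orbit. Below, $O(\cdot)$ refers to $a\to0$ with $m$ and $\beta$ fixed.

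Since $\|x_{k+1}\|\le\|z_k\|\le(1-a)\|x_k\|+a\|J\|$, the orbit is $O(1)$. Write

$$\Pi_kz_k=(\tau U_ke_k,U_k),\qquad r_k=\big(n_k,-\tau\,\mathrm{sym}(n_ke_k')\big),$$

so that $U_k=O(1)$. The iteration gives

$$y_{k+1}=(1-\beta)(1-a)y_k+\beta\tau U_ke_k,\qquad\beta n_k=(1-a)y_k-y_{k+1},$$

$$V_{k+1}=V_k+a(J-V_k)+\beta\tau\,\mathrm{sym}(n_ke_k').$$

By periodicity, $y_k=O(\tau)$ and $n_k=O(\tau)$. Consequently all the $V_k$, and all the $U_k=(1-a)V_k+aJ+\tau\,\mathrm{sym}(n_ke_k')$, equal $V+O(a)$, where $V=V_0$. Substituting this, and summing the last recursion over a period, we get

$$y_{k+1}=(1-\beta)y_k+\beta\tau Ve_k+O(a\tau), \tag{20}$$

$$ma(J-V)=\tau\sum_k\mathrm{sym}\big((y_{k+1}-y_k)e_k'\big)+O(a^2). \tag{21}$$

For a real matrix $A$, let $\mathcal L(A)=\sum_{j,k}\omega^{j-k}A_{jk}$. Then $\mathcal L(\mathrm{sym}A)=\mathrm{Re}\,\mathcal L(A)$, $\mathcal L(J)=m$, and $|\mathcal L(A)|\le m\|A\|$. Let $\hat y=\mathcal L(\sum_ky_ke_k')$, and note that $\mathcal L(\sum_ky_{k+1}e_k')=\omega\hat y$. Equation (20) gives

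$$(\omega-1+\beta)\hat y=\beta\tau\mathcal L(V)+O(a\tau).$$

Since $\mathcal L(V)$ is real, (21) then gives

$$ma\big(m-\mathcal L(V)\big)=\tau^2\chi\,\mathcal L(V)+O(a^2)=ma\,\mathcal L(V)+O(a^2).$$

Thus $\mathcal L(V)=m/2+O(a)$, and $\|x_k\|\ge1/2-O(a)$ along the orbit. For small $a$ we conclude from (19) that

$$\|x_k\|^2\ge\frac15\ge\frac{\alpha\Lambda_2^2}{5\sigma\chi}\ge\frac{\alpha\beta\Lambda_2^2}{5\sigma\Delta}.$$

The result follows from $\Delta\le4\pi^2/m^2$. ■

On this problem, Prop. 2(a) bounds the error of reshuffling by $O(\alpha m\Lambda_2^2/(\sigma\beta))$. So for $\beta=1$, reshuffling beats even the best fixed order by a factor of order $m$.

Each entry of the table in Section 1 has at most two terms. Prop. 3 matches the term with $1/\beta$. Props. 4(a) and 5 match the other term for the cyclic and shuffle-once schemes, respectively. This completes the proof of the table.

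## 5 Concluding Remarks

For small stepsizes, the advantage of random over cyclic constraint sampling is real, but under linear regularity it is smaller than the earlier bounds suggested. In the worst case it is a factor of order $m$ with exact projections, and of order $\sqrt m$ with the best constant underrelaxation. Reshuffling removes it. In terms of the multipliers, a single shuffle does not.

Several questions remain. We have not determined the worst case of shuffle-once in terms of $\eta$ and $B$; Props. 2 and 3 place it between the random and cyclic entries of the table. Our stepsize threshold $\bar\alpha$ is smaller by a factor $m^2$ for the cycle-based schemes than for random sampling. The equivalence of reshuffling and random sampling therefore concerns the leading error term, and we have not proved it for the transient. Finally, our lower bounds cover $\beta\le1$ only, so the sharp dependence on $\beta$ as $\beta\to2$ is left open.
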